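# The Least Cost of Sustaining Conservation Tillage under the Lemon Market Effect: Sharp Bounds from Evolutionary Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Guo and Lu model the adoption of Conservation Tillage Technology (CTT) as a three-strategy evolutionary game with a lemon market benefit $P$ and a lemon market loss $Q$. They recommend subsidies and taxes, but leave open how much these can achieve. This study determines the least long-run cost of every time-averaged level of complete adoption in their model. The infimum is over all time-dependent subsidies that never pay less for more adoption. We assume that baseline payoffs increase with adoption and that non-adopters can invade a population of complete adopters. The cost is explicit and has three regimes:

1. When $P<Q$, cycling policies are strictly cheaper than any policy that leads to a steady state, for every target between the equilibrium share and one. Some of these targets cost arbitrarily little.
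2. From $P=Q$ up to an explicit second threshold, a constant subsidy is optimal for every target that it can hold at an internal equilibrium.
3. Beyond that threshold, switching between two subsidies beats every steady state on an explicit range of targets, although the unsubsidized equilibrium is stable.

When an internal equilibrium exists, no such policy with a budget below an explicit positive amount reduces mean non-adoption below its equilibrium value. For $P\le Q$ we also find the least cost over all nonnegative subsidies.

## 1. Introduction

Wang, Guo and Lu [1] divide farmers into complete adopters, partial adopters and non-adopters of CTT. They show that the internal equilibrium of the replicator equations is stable when $P>Q$, a center when $P=Q$ and unstable when $P<Q$, in line with Zeeman's classification [2]. They then propose conditions for complete adoption and recommend subsidies and a tax with rebates. These instruments do not appear in their equations, so the limits of such policies are unknown.

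Earlier work on payments in games follows two lines. The first optimizes incentives in evolutionary models. It includes institutional incentives for cooperation [3, 4], finite-horizon schedules for two-strategy games [5], and penalty taxes that stabilize a cyclic three-species game [6]. The second asks what it costs to implement a given outcome. Monderer and Tennenholtz [7] price a pure profile by the gains from deviating from it. Zhang et al. [8] steer no-regret learners to equilibria with vanishing average payments. Neither line prices a mixed, non-equilibrium time average in a cyclic game, where a policy may exploit the cycles. We know of no earlier exact solution to this problem.

This study answers three questions. (1) What is the least budget that sustains a given mean level of complete adoption? (2) When does timing the payments help? (3) What budget is needed before non-adoption can fall at all?

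The contributions are twofold. First, we prove a lower bound on the cost of every admissible policy, including feedback and history-dependent ones. Second, we construct policies that approach the bound. The answer changes at the threshold $P=Q$ of [1], and again at a second threshold that the stability analysis does not detect.

The tools have known origins. Bounding a time average by adding a total derivative is standard in control and dynamics [9, 10], and its simplest form here is the no-regret property of the replicator equations [11]. The conserved quantities we use are of classical type [12]. It is also known that time averages near a heteroclinic cycle differ from the equilibrium [13], and that cycles can outperform equilibria [14]. The auxiliary functions that give sharp bounds in this game, the matching policies and the resulting formulas are the new parts.

Sect. 2 introduces the model. Sect. 3 proves the results and gives examples, and Sect. 4 concludes. Appendix A treats unrestricted subsidies.

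## 2. Model and method

### 2.1. Game of adoption with subsidies

Let $x,y,z$ be the frequencies of complete adoption, partial adoption and non-adoption. As in [1], their baseline payoffs at discount rate $r$ are
$$M=\frac{R_1}{(1+r)^2}-C_1,\qquad N=\frac{R_2}{1+r}-C_2,\qquad R.$$
The government pays $s(t)\ge0$ to every adopter and an additional $\sigma(t)\ge0$ to every complete adopter. The externality term of [1] is common to all strategies and can be dropped. The payoffs are then
$$f_x=M-Qz+s+\sigma,\qquad f_y=N+s,\qquad f_z=R+Px,$$
and the outlay per farmer is $c=(1-z)s+x\sigma$.

A *policy* is a locally bounded measurable pair $(s,\sigma)$ of nonnegative functions on $[0,\infty)$. It is *flat* if $\sigma=0$. Any feedback rule produces such a pair along its trajectory.

Throughout we assume $Q>0$ and
$$M>N>R,\qquad P>M-R. \tag{H}$$
If instead $P<M-R$, complete adoption is locally stable and a temporary subsidy suffices.

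**Table 1.** Notation.

| Symbol | Definition | Meaning |
|---|---|---|
| $a$ | $N-R$ | gain from partial adoption |
| $b$ | $M-N$ | further gain from complete adoption |
| $m$ | $a+b$ | total gain |
| $D$ | $P-Q$ | net lemon market effect |
| $x^*,\ z^*$ | $a/P,\ b/Q$ | equilibrium frequencies, if $y^*>0$ |
| $k,\ y^*$ | $1-z^*,\ k-x^*$ | overall and partial adoption at that equilibrium |

The internal equilibrium exists exactly when $y^*>0$. This always holds when $P\le Q$. We also allow $y^*\le0$.

Fix an initial state with $x,y,z>0$. Write $\langle g\rangle_T=\frac1T\int_0^Tg\,dt$ and $g_+=\max(g,0)$. A policy *sustains* the level $\xi\in(0,1]$ if $\liminf_{T\to\infty}\langle x\rangle_T\ge\xi$. Its *cost* is $\limsup_{T\to\infty}\langle c\rangle_T$. Let $B(\xi)$ be the infimum of the costs of the policies that sustain $\xi$.

This also covers taxes with rebates. Net transfers $t_x\ge t_y\ge t_z$ with $xt_x+yt_y+zt_z=0$ induce the same dynamics as $s=t_y-t_z$, $\sigma=t_x-t_y$, and then $c=-t_z$. So $B(\xi)$ is also the least mean tax on a non-adopter in any such self-financing scheme.

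### 2.2. Replicator equations

Put $X=x-x^*$, $Z=z-z^*$ and
$$u=\ln\frac xy,\qquad v=\ln\frac zy,\qquad \pi=\frac{x}{x+y}=\frac{e^u}{1+e^u},\qquad \zeta=\frac{z}{y+z}=\frac{e^v}{1+e^v}.$$
The replicator equations become
$$\dot u=\sigma-QZ,\qquad \dot v=PX-s. \tag{1}$$
Since $\frac{d}{dt}\ln z=(1-z)\dot v-x\dot u$, the outlay satisfies
$$c=h(x,z)-\frac{d}{dt}\ln z,\qquad h(x,z)=(1-z)PX+QxZ. \tag{2}$$
Define
$$L(x)=h(x,z^*)=k(Px-a),\qquad E(x)=h(x,1-x)=x(Dx+Q-m).$$
From $x=\pi(1-z)$ and $z=\zeta(1-x)$ we get
$$X+\pi Z=k\pi-x^*,\qquad Z+\zeta X=(1-x^*)\zeta-z^*. \tag{3}$$
Expanding $h$, and using (3) for the last form, gives
$$h=(P-b)x-a(1-z)-Dxz, \tag{4}$$
$$h=E(x)+y(Dx-a), \tag{5}$$
$$h=L(x)+(a-Dk\pi)Z+D\pi Z^2. \tag{6}$$
Setting $z=z^*$ in (5) yields
$$E(x)-L(x)=(Dx-a)(x-k). \tag{7}$$

## 3. Results

### 3.1. A lower bound for all policies

We define a function $\beta$ on $(0,1]$ in three regimes.

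**Regime 1: $P<Q$.**
$$\beta(\xi)=\big[(P-b)\xi-a\max(k,\xi)\big]_+ .$$

**Regime 2: $P\ge Q$ and $Dk\le a$.**
$$\beta(\xi)=\begin{cases}L(\xi)_+,&\xi\le k,\\ E(\xi)_+,&\xi>k.\end{cases}$$

**Regime 3: $P>Q$ and $Dk>a$.** Here $Dy^*-Qx^*=Dk-a>0$. So $y^*>0$, and we may put
$$\theta_1=\sqrt{\frac{Qx^*}{Dy^*}}\in(0,1),\qquad x_1=x^*+\theta_1y^*\in(x^*,k).$$
Then
$$\beta(\xi)=\begin{cases}E'(x_1)\,(\xi-x^*)_+,&\xi\le x_1,\\ E(\xi),&\xi>x_1.\end{cases}$$

In Regime 3 we have $Dx-a=D(X-\theta_1^2y^*)$. Evaluating (5) at the equilibrium, where $h=0$, gives $E(x^*)=D\theta_1^2y^{*2}=D(x_1-x^*)^2$. Hence the tangent to the parabola $E$ at $x_1$ passes through $(x^*,0)$, and its slope is positive.

In every regime, $\beta$ is continuous and nondecreasing, with $\beta(1)=P-m$. When $Q>b$, the boundary between Regimes 2 and 3 is
$$P=Q+\frac{(N-R)\,Q}{Q-(M-N)}.$$

**Lemma 1.** *Every policy satisfies $\langle c\rangle_T\ge\langle h\rangle_T-o(1)$. If it sustains $\xi$, then at least one of the following holds.*

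*(A) There are times $T_j\to\infty$ with $u(T_j)_+/T_j\to0$ and $\liminf_j\langle z\rangle_{T_j}\ge z^*$. In this case $\xi\le k$.*

*(B) We have $y(t)\to0$ and $\langle c\rangle_T\ge\langle E(x)\rangle_T-o(1)$.*

*Proof.* The first claim follows from (2) and $\ln z(T)\le0$. If $\liminf u(T)/T\le0$, choose $T_j$ with $u(T_j)_+/T_j\to0$. Integrating $QZ\ge-\dot u$ gives the bound on $\langle z\rangle_{T_j}$, and $x\le1-z$ gives $\xi\le k$. Otherwise $u\to\infty$, so $y\le e^{-u}\to0$, and (5) applies. ∎

Regime 3 needs a stronger estimate, which holds on every horizon.

**Lemma 2.** *In Regime 3, let $\Lambda$ be the tangent line to $E$ at a point $x_2\in[x_1,k]$. There is a constant $C$, depending on the parameters, $x_2$ and the initial state, such that for every policy and every $T$,*
$$\int_0^Tc\,dt\ge\int_0^T\Lambda(x)\,dt-C.$$

*Proof.* Write $x_2=x^*+\theta y^*$ with $\theta_1\le\theta\le1$. By (5) and $y=y^*-X-Z$,
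$$\begin{aligned}
\frac{h-\Lambda(x)}{D}&=(X-\theta y^*)^2+y(X-\theta_1^2y^*)\\
&\ge(X-\theta y^*)^2+y(X-\theta^2y^*)\\
&=(1-\theta)^2y^*X+\theta^2y^*Z-XZ .
\end{aligned}$$
By (3), $y^*-X-\pi Z=k(1-\pi)$. The last expression therefore equals $F+\theta^2k(1-\pi)Z$, where
$$F=(1-\theta)^2y^*X+\theta^2\pi Z^2-(1-\theta^2)XZ .$$

We bound $F$ in two ways. First, the second identity in (3) gives
$$F=\nu X+\theta^2\pi Z^2+(1-\theta^2)\zeta X^2\ge\nu X, \tag{8}$$
where
$$\nu=(1-\theta)^2y^*+(1-\theta^2)\big(z^*-(1-x^*)\zeta\big).$$
The coefficient $\nu$ depends on $v$ alone, and $\nu\le y^*+z^*<1$.

Second, suppose $X\ge0$. Then $y^*-Z=X+y>0$ and $\pi\ge X/(X+y)$. Hence
$$F\ge X\left[(1-\theta)^2y^*+\frac{\theta^2Z^2}{y^*-Z}-(1-\theta^2)Z\right]
=\frac{X\,\big(Z-(1-\theta)y^*\big)^2}{y^*-Z}\ge0. \tag{9}$$

It follows that $F\ge\nu_+X$ everywhere. Indeed, (8) gives this when $\nu\ge0$ or $X\le0$, and (9) covers the remaining case.

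By (1), $QZ\ge-\dot u$ and $PX\ge\dot v$. Also $(1-\pi)\dot u=\frac{d}{dt}\ln\pi$. Put $K(v)=\frac DP\int_0^v\nu_+(w)\,dw$. Combining these facts with (2), we obtain
$$c-\Lambda(x)\ge-\frac{d}{dt}\left[\ln z-K(v)+\frac{D\theta^2k}{Q}\ln\pi\right].$$
Since $0\le K'\le1$, we have $K(v)\ge\min(0,v)\ge\ln z$. The bracket is thus never positive, and integration completes the proof. ∎

**Theorem 1.** *Under (H), every policy that sustains $\xi$ has cost at least $\beta(\xi)$.*

*Proof.* Costs are nonnegative, so it suffices to prove the bounds without their positive parts. We use the alternatives of Lemma 1.

*Regime 1.* Under (A), formula (4) and $D<0$ give $h\ge(P-b)x-a(1-z)$. Averaging up to $T_j$ shows that the cost is at least $(P-b)\xi-ak$, and here $\xi\le k$. Under (B), we use
$$E(x)=(P-m)x-Dx(1-x)\ge(P-m)x.$$
The cost is then at least $(P-m)\xi\ge\beta(\xi)$.

*Regimes 2 and 3 under (B).* The function $E$ is convex with $E(0)=0$, so $E_+$ is nondecreasing on $[0,1]$. By Jensen's inequality the cost is at least $E(\xi)_+$. This is at least $\beta(\xi)$, by (7) in Regime 2 and by tangency in Regime 3.

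*Regime 2 under (A).* Here $k\ge\xi>0$. The function $g(u)=(a-Dk\pi)/Q$ takes values in $[0,a/Q]$, so $G(u)=\int_0^ug$ is at most $(a/Q)u_+$. By (1), (2) and (6),
$$c=L(x)+D\pi Z^2+g(u)\sigma-\frac{d}{dt}\big[\ln z+G(u)\big].$$
The two middle terms are nonnegative, and the bracket is at most $o(T_j)$ at time $T_j$. Since $L$ is affine and increasing, the cost is at least $L(\xi)$.

*Regime 3 under (A).* Apply Lemma 2 with $x_2=\max(\xi,x_1)\le k$. The line $\Lambda$ is increasing and $\Lambda(\xi)_+=\beta(\xi)$. ∎

### 3.2. Policies that approach the bound

Let $n=\ln\frac{z}{1-z}$. Under a flat policy, (1), (2) and (4) give
$$\dot u=b-Qz,\qquad \dot n=\pi(P-b-Dz)-a-s. \tag{10}$$
A prescribed path $n(t)$ determines $u(t)$ and then $s(t)$. It is realized by a flat policy if this $s$ is nonnegative.

Since $P-b-Dz=P(1-z)+Qz-b>-b$, the choice $\dot n=-m$ is always realizable. We call it the *initial push*. It sends $z$ to $0$ and $u$ to $\infty$, so the state tends to $(1,0,0)$. A push of finite duration does not change the cost.

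**Lemma 3.** *Let $P\ge Q$, and let $(\hat x,\hat y,\hat z)$ be an interior state with $\hat x\ge x^*$ and $\hat z\ge z^*$. Under the constant policy $s=P\hat x-a$, $\sigma=Q\hat z-b$, the time averages converge to this state and the cost is $h(\hat x,\hat z)$. If $P>Q$, the state is globally asymptotically stable in the interior.*

*Proof.* The dynamics are the unsubsidized ones with $(a,b)$ replaced by $(P\hat x,Q\hat z)$:
$$\dot u=-Q(z-\hat z),\qquad \dot n=P\big((1-\hat z)\pi-\hat x\big)-D\pi(z-\hat z).$$
The function
$$W=P\big[\hat x\ln\pi+\hat y\ln(1-\pi)\big]+Q\big[\hat z\ln z+(1-\hat z)\ln(1-z)\big]$$
tends to $-\infty$ at the boundary and satisfies $\dot W=QD\pi(z-\hat z)^2\ge0$. So $u$ and $v$ stay bounded. Averaging (1) gives the time averages, and the cost is $(1-\hat z)s+\hat x\sigma=h(\hat x,\hat z)$.

If $D>0$, the equilibrium is the unique maximum of $W$ and the only invariant subset of $\{z=\hat z\}$. LaSalle's principle gives the last claim. ∎

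**Lemma 4.** *Let $n_0$ be a periodic or constant $C^1$ function, and put $z_0=e^{n_0}/(1+e^{n_0})$. Suppose that its mean $\bar z_0$ is less than $z^*$ and that $\dot n_0<P-m-Dz_0$ at all times. Then some flat policy sustains $1-\bar z_0$ at a cost equal to the mean of $E(1-z_0)$.*

*Proof.* Shift time so that $n_0$ is minimal at $0$. Then $z_0(0)<z^*$ and $P-m-Dz_0(0)>0$. As $P>m$, there is $\delta>0$ such that
$$P-m-Dz\ge2\delta\ \text{ for }0\le z\le z_0(0),\qquad P-m-Dz_0-\dot n_0\ge\delta .$$

Apply the initial push until a large time $t_1$. Next prescribe $\dot n=\delta$ until $n=n_0(0)$, and from then on follow $n_0$.

In the second stage $z<z^*$, so $u$ increases. In the third stage $u$ gains a fixed positive amount per period. Hence $u\to\infty$, and $u(t)\ge u(t_1)-C$ for all $t\ge t_1$, with $C$ independent of $t_1$.

For large $t_1$ we therefore have $(1-\pi)|P-b-Dz|\le\delta$ after time $t_1$, and (10) gives $s\ge0$. Finally $y\to0$ and $\ln z$ is bounded, so (2) and (5) give the cost. ∎

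**Lemma 5.** *Consider a smooth flow on a closed polygon that leaves each edge invariant and has no boundary rest points except the vertices. Let $\Gamma_j$ be periodic orbits whose greatest distance from the boundary tends to zero. Then the time average over $\Gamma_j$ of any continuous function that vanishes at the vertices tends to zero.*

*Proof.* Every weak limit of the time-average measures is an invariant measure on the boundary. No interior point of an edge is recurrent. By Poincaré's recurrence theorem, the limit is concentrated on the vertices. ∎

**Theorem 2.** *Under (H), $B(\xi)=\beta(\xi)$ for every $\xi\in(0,1]$ and every interior initial state. In Regimes 1 and 2, flat policies suffice. In Regime 2, for $x^*\le\xi<k$, the constant flat subsidy $s=P\xi-a$ attains the infimum.*

*Proof.* By Theorem 1 it remains to show $B\le\beta$.

For $\xi=1$, use a long initial push and then the constant flat subsidy $s=P-m+\varepsilon$. The vertex $(1,0,0)$ has eigenvalues $-b$ and $-\varepsilon$, so the state converges to it. The cost is $P-m+\varepsilon$.

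The function $B$ is nondecreasing and $\beta$ is continuous. So we may now assume that $\xi<1$, that $\beta(\xi)>0$, and that $\xi$ is neither $k$ nor, in Regime 3, $x_1$.

*Regime 1, $\xi<k$.* Put $\hat\pi=\xi/k<1$ and $s_0=(P-b)\hat\pi-a=\beta(\xi)/k$. After an initial push, use the flat feedback
$$s=s_0+(Q-P)\,\pi z. \tag{11}$$
System (10) becomes
$$\dot u=-QZ,\qquad \dot n=(P-b)(\pi-\hat\pi).$$
It conserves
$$H=(P-b)\big[\hat\pi\ln\pi+(1-\hat\pi)\ln(1-\pi)\big]+Q\big[z^*\ln z+k\ln(1-z)\big].$$
This function is strictly concave in $(u,n)$ and tends to $-\infty$ at infinity, so all nonconstant orbits are periodic.

Over a period, $\pi$ has mean $\hat\pi$ and $z$ has mean $z^*$. Moreover $\pi Z=-\frac1Q\frac{d}{dt}\ln(1+e^u)$ has mean zero. Hence $x=k\pi-\pi Z$ has mean $k\hat\pi=\xi$.

The outlay is $c=(1-z)s_0+(Q-P)xz$. So the cost is $\beta(\xi)$ plus $Q-P$ times the mean of $xz=\pi z(1-z)$. Longer pushes make $H$ tend to $-\infty$. Lemma 5, applied on the square $(\pi,z)\in[0,1]^2$, shows that the extra term tends to zero.

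*Regime 1, $\xi>k$.* Take $n_0(t)=A\sin(\omega t)+\gamma$ with $0<A\omega<P-m$. Choose $\gamma$ so that $\bar z_0=1-\xi<z^*$. Lemma 4 applies because $D<0$. The cost is $(P-m)\xi$ plus $Q-P$ times the mean of $z_0(1-z_0)$. As $A\to\infty$, this mean tends to zero uniformly in $\gamma$.

*Regimes 2 and 3, $\xi>k$.* Apply Lemma 4 with the constant $z_0=1-\xi$. Its hypothesis reads $D\xi+Q-m>0$, which holds because $E(\xi)>0$. The cost is $E(\xi)$.

*Regime 2, $x^*\le\xi<k$.* Apply Lemma 3 to $(\xi,k-\xi,z^*)$. The policy is constant and flat, with cost $L(\xi)$.

*Regime 3, $x_1<\xi<k$.* Apply Lemma 3 to $(\xi,\varepsilon,1-\xi-\varepsilon)$ and let $\varepsilon\to0$. The cost tends to $E(\xi)$.

*Regime 3, $x^*<\xi<x_1$.* Fix $\alpha\in(0,1)$ with $\alpha>(\xi-x^*)/(x_1-x^*)$, and fix a small $\varepsilon>0$. Alternate between blocks of length $(1-\alpha)\tau$ with no subsidy and blocks of length $\alpha\tau$ with the policy of Lemma 3 for $(x_1,\varepsilon,1-x_1-\varepsilon)$.

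Both equilibria are globally asymptotically stable, so each attracts compact interior sets uniformly. Choose such a set containing the initial state and neighborhoods of both equilibria. For large $\tau$, every block starts and ends in this set, and the block averages are uniformly close to the equilibrium values.

The policy therefore sustains $\xi$ for large $\tau$. Its cost tends to $\alpha\,h(x_1,1-x_1-\varepsilon)$ as $\tau\to\infty$. Now let $\varepsilon\to0$ and let $\alpha$ decrease to $(\xi-x^*)/(x_1-x^*)$. The limit is $\beta(\xi)$. ∎

The second term of (11) has outlay $(Q-P)xz$, which is exactly the net loss caused by the lemon market. Paying it out to adopters makes the system conservative for every $P<Q$. On large cycles complete adopters and non-adopters rarely coexist, so this payment costs almost nothing.

### 3.3. Steady states, overall adoption and unrestricted subsidies

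Call a policy *steady* if $(x,y,z)$ converges under it. Define $S(x)=\min\{L(x),E(x)\}$ for $x\le k$ and $S(x)=E(x)$ for $x>k$.

**Theorem 3.** *Under (H), a steady policy that sustains $\xi$ costs at least $\min_{[\xi,1]}S$. This is strictly greater than $B(\xi)$ for $x^*<\xi<1$ in Regime 1, and for $x^*<\xi<x_1$ in Regime 3.*

*Proof.* Let $(x,y,z)$ be the limit, so $x\ge\xi$. By Lemma 1 the cost is at least $h(x,z)$, and either $z^*\le z\le1-x$ or $z=1-x$. Since $h$ is affine in $z$, we get $h(x,z)\ge S(x)$.

In Regime 1, (7) gives $S=L$ on $[0,k]$. We also have
$$L(x)-\big[(P-b)x-ak\big]=(Q-P)z^*x,\qquad E(x)-(P-m)x=(Q-P)x(1-x).$$
Thus $S>\beta$ on $(x^*,1)$, while $S(1)=\beta(1)>\beta(\xi)$.

In Regime 3 we have $Dx_1-a=Dy^*(\theta_1-\theta_1^2)>0$. By (7), $S=E=\beta$ on $[x_1,1]$, and $L(x_1)>E(x_1)$. Both $L$ and $E$ therefore lie strictly above the tangent on $(x^*,x_1)$. So $S>\beta$ there, and $S\ge\beta(x_1)>\beta(\xi)$ on $[x_1,1]$.

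In both regimes the continuous function $S$ exceeds $\beta(\xi)$ on all of $[\xi,1]$. ∎

**Corollary 1.** *Assume (H) and $y^*>0$. A policy with $\limsup\langle z\rangle_T<z^*$ eliminates partial adoption and costs more than*
$$B(k)=\begin{cases}k(P-m),&P\le Q,\\ Pky^*,&P\ge Q.\end{cases}$$
*This positive constant cannot be increased.*

*Proof.* Alternative (A) of Lemma 1 fails, so $y\to0$. The policy then sustains some $\xi>k$, and costs at least $\beta(\xi)>\beta(k)$. Conversely, every policy that sustains some $\xi>k$ has $\limsup\langle z\rangle_T<z^*$. Theorem 2 with $\xi\downarrow k$ shows that the constant is sharp. ∎

Finally, one may allow arbitrary nonnegative subsidies to all three strategies, including schemes that pay partial adopters more than complete adopters. Let $B_0(\xi)$ be the resulting least cost.

**Theorem 4.** *Under (H) and $P\le Q$,*
$$B_0(\xi)=\Big[(P-b)\xi-a+\frac aQ\,(m-P\xi)_+\Big]_+ .$$

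The proof is in Appendix A.

### 3.4. Numerical examples

The values below come from the formulas above. The first three examples use $M=17$, $N=14$ and $R=10$, as in [1], so $a=4$ and $b=3$.

**Example 3.1.** Let $P=8$ and $Q=10$ (Regime 1). Then $x^*=0.5$, $k=0.7$, and $B(\xi)=(5\xi-2.8)_+$ for $\xi\le0.7$. The level $0.56$ can be sustained at arbitrarily small cost. The level $0.6$ costs $0.2$, whereas every steady policy needs at least $0.56$. With unrestricted subsidies, the level $2/3$ costs arbitrarily little.

**Example 3.2.** Let $P=10$ and $Q=8$ (Regime 2). Then $x^*=0.4$ and $k=5/8$. A constant flat subsidy is optimal for $0.4\le\xi<5/8$, at cost $\frac58(10\xi-4)$. No policy with cost at most $45/32$ keeps mean non-adoption below $3/8$ in the sense of Corollary 1.

**Example 3.3.** Let $P=32$ and $Q=8$ (Regime 3). Then $x^*=1/8$, $x_1\approx0.269$ and $E'(x_1)=7+4\sqrt3$. The level $1/6$ costs about $0.580$, while every steady policy needs at least $5/6$.

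**Example 3.4.** Let $a=1$, $b=100$, $P=101.01$ and $Q=10^4$. The equilibrium share of complete adopters is below $1\%$. Yet $B$ vanishes up to $ak/(P-b)$, which exceeds $98\%$.

## 4. Conclusion and Discussion

Under (H), this study gives the exact least cost of each mean level of complete adoption, over all subsidies that never pay less for more adoption. The instability found in [1] for $P<Q$ lowers this cost below that of any steady state. In Regime 2, timing gains nothing over a constant subsidy for targets between $x^*$ and $k$. In Regime 3, timing helps again, although the equilibrium is stable.

The results also clarify the conditions for complete adoption. We have $B(1)=P-(M-R)$, which is the gain from deviation, as in [7], and does not depend on $Q$. In particular, Condition 1 in the conclusion of [1], namely $M>N>R$ with $P(M-N)+Q(N-R)\ne PQ$, does not suffice for complete adoption. Example 3.2 satisfies it and has $B(1)=3$.

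There are three limitations. First, $B$ is an infimum, and we do not claim that it is always attained. Second, the cheap cycles of Regime 1 pass close to the vertices, so finite populations or mutation may reduce the saving. Third, we have not determined the least cost over unrestricted subsidies when $P>Q$.

## Appendix A. Proof of Theorem 4

Let $s_x,s_y,s_z\ge0$ be the subsidies, with outlay $c=xs_x+ys_y+zs_z$. The computation behind (2) gives
$$\frac{d}{dt}\ln z=h-c+s_z,\qquad \frac{d}{dt}\ln x=h-c+m-Px-Qz+s_x. \tag{12}$$

*Lower bound.* For $0\le\alpha\le1$, it follows that
$$\langle c\rangle_T\ge\langle h+\alpha(m-Px-Qz)\rangle_T-o(1).$$
By (4), $h\ge(P-b)x-a+az$. The choices $\alpha=0$ and $\alpha=a/Q$ bound the integrand below by
$$(P-b)x-a\qquad\text{and}\qquad(P-b)x-a+\frac aQ(m-Px).$$
Both expressions are increasing in $x$, which proves the lower bound. The formula of Theorem 4 vanishes exactly for
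$$\xi\le\xi_0:=\frac{a(Q-m)}{PQ-aP-bQ}.$$

*Upper bound.* By monotonicity and Theorem 2, it suffices to treat $\xi_0\le\xi<1$. We take $s_z=0$, so that on a bounded orbit the cost is the mean of $h$.

First let $m/P\le\xi<1$. For $0<\varepsilon<1-\xi$, put
$$s_y=P\xi-a,\qquad s_x=P\xi-m+P\varepsilon+(Q-P)z.$$
Then $\dot u=P(\varepsilon-z)$ and $\dot v=P(x-\xi)$. The function $\ln(1+e^u+e^v)-\xi u-\varepsilon v$ is conserved and tends to $\infty$ at infinity. So the orbit is bounded, and the means of $x$ and $z$ are $\xi$ and $\varepsilon$. By (4), the cost is at most $(P-b)\xi-a+(a+Q-P)\varepsilon$. Let $\varepsilon\to0$.

Now let $\xi_0\le\xi<m/P$. For $0\le s_0<b$, put
$$a'=a+s_0,\qquad b'=b-s_0,\qquad \kappa=\frac{Q-m}{P-m}\ge1,\qquad \eta=a'(\kappa-1).$$
Use $s_x=0$ and $s_y=s_0+\eta z$. Up to a term common to all strategies, the payoff vector is
$$\begin{pmatrix}0&b'&-(P-m)\\-b'&0&a'\\P-m&-a'&0\end{pmatrix}\begin{pmatrix}x\\y\\\kappa z\end{pmatrix}.$$
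The matrix is antisymmetric. Its kernel contains $(a',P-m,b')$, whose entries sum to $P$. Therefore
$$a'\ln x+(P-m)\ln y+b'\ln z-P\ln(x+y+\kappa z)$$
is conserved. This function is strictly concave in $(u,v)$ and tends to $-\infty$ at infinity, so all nonconstant interior orbits are periodic. The edges contain no rest points except the vertices.

Averaging $\dot u=b'-(Q+\eta)z$ and $\frac{d}{dt}\ln(x/z)=m-Px-Qz$ gives the means
$$\bar z=\frac{b'}{Q+\eta},\qquad \bar x=\frac{m-Q\bar z}{P}.$$
The value $\bar x$ is continuous in $s_0$, equals $\xi_0$ at $s_0=0$, and tends to $m/P$ as $s_0\to b$. Choose $s_0$ with $\bar x=\xi$. By (4), the cost is
$$(P-b)\xi-a+\frac aQ(m-P\xi)+(Q-P)\,\overline{xz}.$$
After a sufficiently long initial push, the last term is arbitrarily small by Lemma 5. ∎
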